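\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Tan}{\mathcal{T}}

\title{Superreplicating Path-Dependent Payoffs\\ Without Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find the capital that a smart contract with no oracle needs to superreplicate any nonnegative, path-dependent payoff on any number of assets. The contract may have arbitrary state and fees. Traders may act arbitrarily, provided that they leave no arbitrage at the end of each round, and the contract is not told when rounds end. The capital needed is the model-free price of the smallest larger payoff that is monotonic in the path, meaning that inserting earlier prices never lowers it.

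We use this to find how much of the arbitrageurs' earnings (the loss-versus-rebalancing) a market maker can keep on every price path, with no extra capital. For a smooth, strictly curved constant function market maker on a bounded price region, the best fraction over $T$ rounds is $(1+o(1))/(2\log\log T)$. If the contract can read block numbers, rounds last at most $k$ blocks, and the price changes between rounds, the best fraction over an unlimited horizon is $(1+o(1))/(2\log\log k)$. Our contracts are defined by a dynamic program, which we do not claim is efficient.
\end{abstract}

\section*{Introduction}
A constant function market maker (CFMM) is never told the price of its assets. It posts a menu of trades, and arbitrageurs bring its reserves in line with the market. This is a way to build financial products without an oracle, but it has two drawbacks. Without fees, the product depends only on the current price. In addition, the arbitrageurs are paid out of the reserves.

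A general contract can remember every trade and change its fees or its curve in response. It is natural to ask which products such a contract can support, and how much of the arbitrageurs' earnings it can keep. The difficulty is that its memory records what traders did, which need not be what the price did.

\paragraph{Previous work.}
Angeris, Evans, and Chitra showed that CFMM shares realize the nonnegative, nondecreasing, concave payoffs~\cite{rmm}. In~\cite{mono}, they showed that the num\'eraire reserve can follow a monotonic function $f$ of the price, using capital
\begin{equation}\label{eq:source}
f(p_0)+p_0\int_{p_0}^\infty \frac{df(q)}{q}.
\end{equation}
That paper also computes the arbitrageurs' earnings, relates them to a variance swap, and asks about the effect of fees. Other oracle-free derivatives are constructed in~\cite{sjk,bf}.

The arbitrageurs' earnings are now known as loss-versus-rebalancing~\cite{lvr}. Their dependence on fixed and dynamic fees has been studied in stochastic price models~\cite{fees,dyn}, and model-free results are known for continuous prices~\cite{fmw}. The Diamond protocol~\cite{diamond} retains any given fraction below one in expectation, using auctions among competing arbitrageurs. These results concern particular mechanisms or families of mechanisms.

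\paragraph{Comparisons and this work.}
We optimize over all deterministic contracts, and ask for a guarantee on every price path, including paths with jumps. We assume only that no arbitrage remains at the end of each round. Within a round, traders may manipulate the contract in any way, and the contract does not know when a round ends.

Our first result is that the least capital that keeps the reserves worth at least a nonnegative payoff $F$ is the model-free price of its \emph{monotonic envelope}. This is the largest value of $F$ over all price paths consistent with a sequence of reported prices. Lookbacks, knock-ins, and drawdown claims therefore cost no more than they would with an oracle, while formula~\eqref{eq:source} is the exact cost of a delayed payment.

\paragraph{Arbitrageur earnings.}
Our second result concerns a CFMM whose portfolio value has a continuous, negative definite Hessian on and near a bounded price region. With the same capital, a contract can guarantee the CFMM's value plus a fraction $(1+o(1))/(2\log\log T)$ of the arbitrageurs' earnings over $T$ rounds. No contract does better, even if every trade is an optimal arbitrage. Our third result is that, with block numbers and rounds of at most $k$ blocks with changing prices, $k$ takes the place of $T$ and the horizon no longer matters.

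The construction adapts Burkholder's method for martingale inequalities; see~\cite{bn}. The iterated logarithm is the one found by Taylor~\cite{taylor} for Brownian variation and by Lewko and Lewko~\cite{ll} for the square variation of random walks. We follow their multiscale approach to prove the versions needed here.

\paragraph{Summary.}
In~\S\ref{sec:rep}, we give the model and prove the three results, deferring one inequality to appendix~\ref{app}. We work out examples in~\S\ref{sec:ex}, and discuss short positions and the limits of the model in~\S\ref{sec:disc}.

\section{Replicating payoffs}\label{sec:rep}
There are $n$ risky assets and a num\'eraire. Prices lie in an open convex set $\Omega\subseteq\reals^n_{++}$. The price is $p_0$ when the contract is created and $p_i$ during round $i$. A \emph{path} is a nonempty finite sequence of prices, and a \emph{payoff} is a function $F$ from paths to $\reals_+$. The amount owed at the end of round $t$ is $F(p_1,\dots,p_t)$. We identify a portfolio with its value $R(p)$, an affine function of the price whose coefficients are the holdings.

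\paragraph{Contracts.}
A \emph{contract} consists of a set of states, an initial state $s_0$, a portfolio $R_s$ of reserves for each state $s$, and a reflexive, transitive relation $s\to s'$. The relation says that traders can move the contract from $s$ to $s'$ by some sequence of calls, paying $R_{s'}-R_s$ in total. The \emph{cost} of the contract is $R_{s_0}(p_0)$.

We require solvency: $R_s\ge0$ on $\Omega$. When $\Omega=\reals^n_{++}$, this means that all holdings are nonnegative. For smaller $\Omega$ it allows covered short positions, which we revisit in~\S\ref{sec:disc}.

The \emph{portfolio value} in state $s$ is
\[
V_s(p)=\min\{R_{s'}(p)\mid s\to s'\},
\]
where we assume that the minimum is attained. If $s\to s'$ then $V_s\le V_{s'}$, which is a form of the path deficiency of~\cite{ac}. A state is \emph{stable at $p$} if $R_s(p)=V_s(p)$, so that no arbitrage remains.

This definition includes CFMMs, limit orders, and fees that depend on the entire trading history. The state may also contain a clock, as long as a round can last arbitrarily long.

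\paragraph{Executions.}
An \emph{execution} along $(p_1,\dots,p_t)$ is any sequence $s_0\to s_1\to\dots\to s_t$ in which $s_i$ is stable at $p_i$ for $i\ge1$. A contract \emph{covers}, or superreplicates, $F$ if
\[
R_{s_t}(p_t)\ge F(p_1,\dots,p_t)
\]
for every path and every execution along it. The \emph{replication cost} $\mathcal C(F)$ is the infimum of the costs of all contracts that cover $F$, and is infinite if there are none.

\paragraph{Monotonic payoffs.}
Write $(p_1,\dots,p_t)\preceq(q_0,\dots,q_m)$ if $p_j=q_{i_j}$ for some indices $0\le i_1\le\dots\le i_t=m$. In words, the first path is obtained from the second by deleting and repeating prices, keeping the last one. We call $F$ \emph{monotonic} if $h\preceq h'$ implies $F(h)\le F(h')$. The \emph{monotonic envelope}
\[
F^\star(h')=\sup_{h\preceq h'}F(h)
\]
is the smallest monotonic function above $F$. It may be infinite, and it is unchanged when an entry of $h'$ is repeated.

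\paragraph{Model-free price.}
Unless stated otherwise, a martingale $M=(M_0,\dots,M_m)$ takes finitely many values, all in $\Omega$, and has a constant initial value. The \emph{model-free price} of $F$ is
\[
\Pi(F)=\sup\E F(M_1,\dots,M_\tau),
\]
over all martingales with $M_0=p_0$ and all stopping times $1\le\tau\le m$. This is the usual benchmark for a hedger who sees each price and can trade at it (see, e.g.,~\cite{bn}). By freezing $M$ at $\tau$ in one direction, and repeating $M_0$ in the other, we have
\[
\Pi(F^\star)=\sup\E F^\star(M_0,\dots,M_m).
\]

\subsection{Replication costs}\label{sec:cost}
\paragraph{Theorem 1.}
\emph{Every payoff $F$ satisfies $\mathcal C(F)=\Pi(F^\star)$. In particular, the replication cost of a monotonic payoff is its model-free price.}

\paragraph{Necessary capital.}
Fix a contract. Let $s(\emptyset)=s_0$, and let $s(h,q)$ be a state that attains $V_{s(h)}(q)$, with ties broken in any fixed way. By transitivity, $s(h,q)$ is stable at $q$. Define
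\[
X(h,q)=R_{s(h,q)}(q)=V_{s(h)}(q),\qquad X(\emptyset)=R_{s_0}(p_0).
\]
This is the value of the reserves when every trade is an optimal arbitrage. If $h$ is a prefix of $h'$, then $s(h)\to s(h')$, and so
\begin{equation}\label{eq:arb}
X(h,q)\le R_{s(h')}(q).
\end{equation}
The right side is affine in $q$ and equals $X(h')$ at the last price of $h'$. Taking $h=h'$, we see that $X(M_0,\dots,M_i)$ is a supermartingale for every martingale $M$.

Now suppose that the contract covers $F$, and let $h\preceq h'$. Among the states visited along $h'$, those at the indices $i_1,\dots,i_t$ form an execution along $h$ that ends at $s(h')$. Hence $X(h')\ge F(h)$, and so $X\ge F^\star$. For every martingale starting at $p_0$, we get
\[
R_{s_0}(p_0)\ge X(M_0)\ge\E X(M)\ge\E F^\star(M).
\]
This shows that $\mathcal C(F)\ge\Pi(F^\star)$.

\paragraph{Portfolio value.}
For the converse, assume that $\Pi(F^\star)<\infty$. For a sequence $h$, possibly empty, define
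\begin{equation}\label{eq:U}
U_h(q)=\sup\{\E F^\star(h,M_0,\dots,M_m)\mid M\text{ a martingale},\ M_0=q\}.
\end{equation}
Using a constant martingale, inserting a price, and repeating a price give, respectively,
\begin{equation}\label{eq:Uprops}
U_h(q)\ge F^\star(h,q),\qquad U_{h,r}(q)\ge U_h(q),\qquad U_{h,q}(q)=U_h(q).
\end{equation}

Each $U_h$ is concave. To see this, let $q=wq_1+(1-w)q_2$. A martingale from $q$ can jump to $q_1$ or $q_2$ with probabilities $w$ and $1-w$, and then follow any martingale from there, padded to a common length by repetition. Deleting its first entry $q$ does not increase $F^\star$. Thus $U_h(q)\ge wU_h(q_1)+(1-w)U_h(q_2)$.

A concave function from an open convex set to $[0,\infty]$ that is finite at one point is finite everywhere. Since $U_\emptyset(p_0)=\Pi(F^\star)$, the last identity in~\eqref{eq:Uprops} shows by induction that every $U_h$ is finite.

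\paragraph{The contract.}
For a concave function $U$, let $\Tan_qU$ be an affine function that lies above $U$ and equals it at $q$. Fix $\eta>0$ and a nonnegative, strictly concave function $\phi$, such as the sum of the square roots of the coordinates.

The state of the contract is the list $h$ of prices reported to it, starting from $(p_0)$. Anyone may append a report. If the last report in $h$ is $q$, the reserves are
\[
R_h=\Tan_qU_h+\eta\,\Tan_q\phi,
\]
which is nonnegative on $\Omega$. If $h'$ equals or extends $h$, then~\eqref{eq:Uprops} gives
\[
R_{h'}(p)\ge U_{h'}(p)+\eta\phi(p)\ge U_h(p)+\eta\phi(p),
\]
with equality for $h'=(h,p)$. So $V_h=U_h+\eta\phi$, and reporting the true price is an optimal arbitrage. By the strict concavity of $\phi$, a state is stable at $p$ only if its last report is $p$.

It follows that the final state $h$ of any execution along $(p_1,\dots,p_t)$ satisfies $(p_1,\dots,p_t)\preceq h$. Therefore
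\begin{equation}\label{eq:guarantee}
R_h(p_t)=U_h(p_t)+\eta\phi(p_t)\ge F(p_1,\dots,p_t)+\eta\phi(p_t).
\end{equation}
The contract costs $\Pi(F^\star)+\eta\phi(p_0)$. Letting $\eta\downarrow0$ proves theorem~1.

\paragraph{Discussion.}
At each moment, this contract offers the trades of a CFMM with portfolio value $V_h$. After a trade to the price $q$, it replaces $V_h$ by a larger concave function with the same value at $q$. This replacement plays the role of a fee. Theorem~1 says that no more elaborate mechanism can lower the cost of any payoff.

\subsection{Arbitrageur earnings}\label{sec:earn}
Consider a CFMM with no fees and portfolio value $V$. When the price moves from $x$ to $y$, an arbitrageur earns~\cite{mono}
\[
D(x,y)=V(x)+\nabla V(x)^T(y-x)-V(y)\ge0.
\]
The total earnings are
\[
W(p_1,\dots,p_t)=\sum_{i=1}^tD(p_{i-1},p_i).
\]
A hedger who held the same risky assets, but traded at market prices, would turn $V(p_0)$ into $V(p_t)+W$. We ask how much of $W$ a contract can keep.

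We say that the CFMM is \emph{smooth} if $\Omega$ is bounded, $V\ge0$ on $\Omega$, and $V$ is twice continuously differentiable with $\Gamma=-\nabla^2V/2$ positive definite on a neighborhood of the closure of $\Omega$. Constant product and constant mean market makers are smooth on any region bounded away from zero and infinity. We write $L(t)=\log\log(t+2)$.

\paragraph{Theorem 2.}
\emph{Suppose that the CFMM is smooth.}
\begin{enumerate}
\item[(a)] \emph{For every $\eps>0$, there are a constant $C$ and a contract of cost at most $V(p_0)$ that covers, for all $t$ at once,}
\[
V(p_t)+\frac{W(p_1,\dots,p_t)}{(2+\eps)L(t)+C}.
\]
\item[(b)] \emph{If a contract of cost at most $V(p_0)$ covers $V(p_t)+\theta W$ on all paths of length at most $T$, then}
\[
\theta\le\frac{1+o(1)}{2\log\log T}.
\]
\emph{The $o(1)$ depends only on $T$. The bound holds even if the guarantee is required only when every trade is an optimal arbitrage.}
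\end{enumerate}

\paragraph{A martingale inequality.}
Let $\lambda(t)=(2+\eps)L(t)+C$, and define
\[
G(q_0,\dots,q_m)=\sup\frac{1}{\lambda(t)}\sum_{i=1}^tD(q_{u_i},q_{v_i}),
\]
over all $t\ge1$ and all indices $u_1\le v_1\le u_2\le\dots\le v_t$. In appendix~\ref{app}, we show that if $C$ is large enough, depending on $\eps$, $V$, and $\Omega$, then every martingale satisfies
\begin{equation}\label{eq:key}
\E G(M)\le V(M_0)-\E V(M_m).
\end{equation}

\paragraph{Keeping the earnings.}
The payoff $\bar F(p_1,\dots,p_t)=V(p_t)+G(p_0,\dots,p_t)$ is monotonic and is at least $V(p_t)+W/\lambda(t)$. By~\eqref{eq:key}, we have $\Pi(\bar F)\le V(p_0)$. Apply the construction of~\S\ref{sec:cost} to $(1-\eta)\bar F$, with $\phi=V$. The contract costs at most $V(p_0)$, and by~\eqref{eq:guarantee} it covers
\[
V(p_t)+(1-\eta)W/\lambda(t).
\]
Since $\eps$ and $\eta$ are arbitrarily small, this proves part~(a).

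\paragraph{Fast intervals.}
For part~(b), fix an integer $b\ge2$. Let $N=b^d$ be the largest power of $b$ that is at most $T$, and let $S_0=0,S_1,\dots,S_N$ be a simple random walk. Set
\[
\kappa=2(1-1/b)^2\log d.
\]
Call an interval $[u,v]=[ib^j,(i+1)b^j]\subseteq[0,N]$ \emph{fast} if $(S_v-S_u)^2\ge\kappa(v-u)$. Any two intervals of this form are nested or have disjoint interiors.

We claim that each step of the walk lies in a fast interval with probability $1-o(1)$. Let $I_0\subset\dots\subset I_d$ be the intervals containing the step, where $I_j$ has length $b^j$. The sum $Y_j$ of the $(1-1/b)b^j$ steps in $I_j\setminus I_{j-1}$ is symmetric and independent of the steps in $I_{j-1}$. Given those steps, $I_j$ is therefore fast with probability at least $\Prob(Y_j\ge\sqrt{\kappa b^j})$. For $j>d/2$, the Berry--Esseen theorem shows that this is at least
\[
1-\Phi\left(\sqrt{2(1-1/b)\log d}\right)-O(b^{-d/4})=d^{-1+1/b+o(1)},
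\]
where $\Phi$ is the normal CDF. The probability that no $I_j$ is fast is then at most $(1-d^{-1+1/b+o(1)})^{d/2}$, which tends to zero, as claimed.

Let $Q$ be the sum of $(S_v-S_u)^2$ over the maximal fast intervals. The claim gives $\E Q\ge(1-o(1))\kappa N$. For fixed $b$ we have $\log d=\log\log T+O(1)$, so letting $b$ grow slowly enough with $T$ gives
\begin{equation}\label{eq:Q}
\E Q\ge(2-o(1))N\log\log T.
\end{equation}

\paragraph{Merging rounds.}
Let $M_i=p_0+\delta S_ie_1$, where $e_1$ is the first unit vector and $\delta$ is small enough that $M$ stays in $\Omega$. Let $h_i$ be the path $(M_1,\dots,M_i)$ with every time deleted that is interior to a fast interval contained in $[0,i]$. Thus each completed fast interval becomes a single price move. Set $h_0=\emptyset$.

Each maximal fast interval is one move of $h_N$. Let $a_-$ and $a_+$ be the least and greatest values of $\Gamma_{11}$ within distance $N\delta$ of $p_0$. Taylor's theorem gives
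\[
W(h_N)\ge a_-\delta^2Q,\qquad 0<V(p_0)-\E V(M_N)\le a_+\delta^2N.
\]
Together with~\eqref{eq:Q}, this yields
\begin{equation}\label{eq:walk}
\E W(h_N)\ge\frac{a_-}{a_+}(2-o(1))(\log\log T)\big(V(p_0)-\E V(M_N)\big).
\end{equation}

Now take a contract as in part~(b). The fast intervals completed at time $i$ all end at $i$, so $h_i$ consists of a prefix of $h_{i-1}$ followed by $M_i$. By~\eqref{eq:arb},
\begin{equation}\label{eq:merge}
X(h_i)\le R_{s(h_{i-1})}(M_i).
\end{equation}
Given the walk up to time $i-1$, the right side has mean $X(h_{i-1})$. So $X(h_i)$ is a supermartingale. Since $h_N$ has length at most $T$,
\[
V(p_0)\ge\E X(h_N)\ge\E V(M_N)+\theta\,\E W(h_N).
\]
Combining this with~\eqref{eq:walk} and letting $\delta\downarrow0$, so that $a_-/a_+\to1$, proves part~(b).

\paragraph{Discussion.}
The contract cannot tell many small price moves from one large move that an arbitrageur has split into pieces. Along a random walk, most steps belong to some interval on which the second reading makes $W$ larger by a factor of about $2\log\log T$. Part~(a) shows that this ambiguity is, asymptotically, the only obstacle.

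By comparison, a fixed positive fee guarantees no positive fraction. If the price moves within the no-trade band and then returns, the reserves are unchanged while $W>0$.

\subsection{Block numbers}\label{sec:clock}
We now let the contract rely on a bound on the length of a round. Calls are made in numbered blocks, the calls allowed may depend on the block number, and the reserves change only through calls. Each round consists of between $1$ and $k$ consecutive blocks, and $p_i\ne p_{i-1}$ for all $i\ge1$. At the end of a round, no further sequence of calls in the same block is profitable. As before, we assume that an optimal arbitrage exists over any given run of blocks. We can think of $k$ as the longest time for which one party controls access to the contract.

\paragraph{Theorem 3.}
\emph{Suppose that the CFMM is smooth. In this model, the supremum of all $\theta$ for which a contract of cost at most $V(p_0)$ covers $V(p_t)+\theta W$, for all $t$, is $(1+o(1))/(2\log\log k)$ as $k\to\infty$.}

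\paragraph{Upper bound.}
Use the walk above with $k$ in place of $T$ and one block per step. An entry $M_j$ of $h_i$ is now the price in the round that starts just after the preceding entry and ends with block $j$. These rounds last at most $k$ blocks, and their consecutive prices differ.

Define $s(h)$ by optimal arbitrage over each whole round. The arbitrageur in the last round of $h_i$ can make the calls that lead to $s(h_{i-1})$ and then stop. So~\eqref{eq:merge} still holds, and the rest of the proof is unchanged.

\paragraph{Stamped reports.}
For the construction, stamp each report with its block number, giving $p_0$ the stamp $0$. Let $G_k(h)$ be the largest sum of $D$ over nonoverlapping pairs of reports in $h$, where the stamps in each pair differ by between $1$ and $2k$. The empty sum is allowed. Fix an integer $J\ge2$ and set $\theta=(1-1/J)/\lambda(2kJ)$. We claim that
\begin{equation}\label{eq:keyk}
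\theta\,\E G_k(M)\le V(M_0)-\E V(M_m)
\end{equation}
for every martingale with adapted, nondecreasing stamps.

To see this, cut the blocks into epochs of length $2kJ$ in $J$ different ways, shifting the cuts by $2k$ each time. A pair straddles a cut in at most one of these ways. For each way of cutting, an epoch contains at most $2kJ$ pairs, since the pairs end in distinct blocks. The first report after each cut occurs at a stopping time, which we cap at $m$. Apply~\eqref{eq:key} between successive stopping times and add. This bounds the expected largest sum over pairs that straddle no cut by
\[
\lambda(2kJ)\big(V(M_0)-\E V(M_m)\big).
\]
Adding over the $J$ ways counts every pair at least $J-1$ times, which gives~\eqref{eq:keyk}.

\paragraph{The contract.}
For a block $\ell$ no earlier than the last stamp of $h$, define
\[
U_{h;\ell}(q)=\sup\E\big[V(M_m)+\theta G_k(h,M)\big],
\]
over martingales from $q$ with adapted, nondecreasing stamps that are at least $\ell$. This function is nonincreasing in $\ell$ and does not decrease when $h$ is extended. As in~\S\ref{sec:cost}, prepending the report $(q,\ell)$ to a martingale shows two things: $U_{h;\ell}$ is concave, and appending $(q,\ell)$ to $h$ leaves its value at $q$ unchanged. By~\eqref{eq:keyk} we have $U_{\emptyset;0}\le V$, so all of these functions are finite.

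If the last report in $h$ is $(q,\ell)$, let
\[
R_h=(1-\eta)\Tan_qU_{h;\ell}+\eta\,\Tan_qV.
\]
The cost is at most $V(p_0)$. Every state reachable from $h$ by the end of block $\ell'$ is worth at least $(1-\eta)U_{h;\ell'}(p)+\eta V(p)$ at the price $p$, and reporting $p$ in block $\ell'$ attains this value. By strict concavity, the last report at the end of round $i$ must then be $p_i$.

Since $p_i\ne p_{i-1}$, this report was made during round $i$. The stamps of consecutive such reports therefore differ by between $1$ and $2k$, so $G_k(h)\ge W$. The contract covers $V(p_t)+(1-\eta)\theta W$. Taking $\eps$ and $\eta$ small and $J$ large proves theorem~3.

\section{Examples}\label{sec:ex}
In this section, we compute some replication costs from theorem~1. We take $n=1$ and place no bound on the length of a round.

\subsection{Lookbacks and barriers}
The running maximum, the maximum drawdown, and the number of upcrossings of an interval cannot decrease when earlier prices are inserted, and are unaffected by repetitions. Any nonnegative function of these and of the current price, nondecreasing in the first three, is therefore monotonic. Such payoffs include lookbacks, one-touch options, and up-and-in options, and they all satisfy $\mathcal C(F)=\Pi(F)$.

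Knock-out options behave differently. Suppose that $F$ pays $f(p_t)$ if all of $p_1,\dots,p_t$ exceed a barrier, and nothing otherwise. Its envelope pays $f$ of the current price whenever that price exceeds the barrier. Monitoring the barrier in earlier rounds saves no capital, because any recorded breach may have been staged.

\subsection{Delayed payments and Asian options}
Let $\Omega=(0,\infty)$, and let $f$ be continuous, nonnegative, and nondecreasing. The payoff $F=f(p_1)$ is a payment that is fixed in the first round and must remain covered afterwards. Its envelope is the lookback $f(\max_iq_i)$.

\paragraph{Replication cost.}
The price of this lookback is classical~\cite{hobson,dawid}. Doob's inequality gives $\Prob(\max_iM_i\ge x)\le p_0/x$ for $x>p_0$. This bound is approached by martingales that, at each step, either rise by a factor close to one or fall to a price near zero and stay there. Integrating against $df$ gives
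\[
\mathcal C(F)=f(p_0)+p_0\int_{p_0}^\infty\frac{df(q)}{q},
\]
which is~\eqref{eq:source}. The capital used in~\cite{mono} is thus optimal for a delayed payment among all contracts, and it suffices for the lookback as well.

\paragraph{Asian options.}
The payoff $f((p_1+\dots+p_t)/t)$, with $t$ unbounded, has the same envelope, since the largest price can be repeated arbitrarily often. It therefore has the same cost.

\subsection{Logarithmic payoff}
Let $\Omega=(\alpha,\beta)$ with $0<\alpha<\beta<\infty$, and let $V(p)=\log(p/\alpha)$. Then
\[
D(x,y)=y/x-1-\log(y/x),
\]
which is half the squared log return, up to third order. So $W$ is the floating leg of a variance swap, as observed in~\cite{mono}. We find the cost of paying it to a passive holder. The argument applies to any smooth $V$ on this interval.

Let $F_T=W$ on paths of length at most $T$, and $F_T=0$ otherwise. Let $c$ be the height of $V$ above its chord over $[\alpha,\beta]$, measured at $p_0$. A martingale has $\E W=V(p_0)-\E V(M_\tau)\le c$, and one step to the vicinity of the endpoints approaches this bound. Hence $\Pi(F_T)=c$ for every $T$.

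\paragraph{Replication cost.}
Without an oracle, we instead have
\[
\mathcal C(F_T)=(2+o(1))\,c\log\log T.
\]
The upper bound follows from~\eqref{eq:key}, since $F_T^\star(M)\le\lambda(T)G(M)$.

For the lower bound, fix a small $r>0$. Take the walk of~\S\ref{sec:earn} with $T^{1/3}$ in place of $T$ and $\delta=r/N$. Run copies of it one after another until the price is within $2r$ of an endpoint or $N^2$ copies have been used. Each copy has variance $r^2/N$, and the total variance is at most $\beta^2$. So all $N^2$ copies are used with probability at most $\beta^2/(r^2N)=o(1)$, and the expected decrease of $V$ is $c-O(r)-o(1)$.

Joining the merged paths gives a path $h\preceq M$ of length at most $N^3\le T$. Apply~\eqref{eq:walk} to each copy, from its own starting point, and add. The ratios $a_-/a_+$ tend to one uniformly as $r\downarrow0$. Letting $T\to\infty$ and then $r\downarrow0$ gives the claim.

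\subsection{Cash-or-nothing call}
Smoothness matters for this rate. The CFMM used in~\cite{mono} for a cash-or-nothing call with strike $K\in(\alpha,\beta)$ has, up to scale, $V(p)=\min\{p,K\}$. Here $D(x,y)=(y-K)^+$ if $x\le K$, and $D(x,y)=(K-y)^+$ otherwise. With $F_T$ and $c$ defined as above, we show that
\[
\mathcal C(F_T)=(2+o(1))\,c\log T.
\]

\paragraph{Upper bound.}
A term with $D>a$ requires an upcrossing of $[K,K+a]$ or a downcrossing of $[K-a,K]$. By Doob's upcrossing inequality, the expected number of each is at most $(V(p_0)-\E V(M_m))/a\le c/a$. There are at most $T$ terms, and so
\[
\E F_T^\star(M)\le T\cdot\frac1T+\int_{1/T}^\beta\frac{2c}{a}\,da=1+2c\log(\beta T)
\]
whenever $T\ge1/\beta$.

\paragraph{Lower bound.}
Let $\delta=(\log T)/T$. Move from $p_0$ to the neighboring points of the lattice $K+\delta(\mathbf Z+1/2)$ by one martingale step. Then run a simple random walk until it reaches an outermost lattice point of $\Omega$. By truncation and Fatou's lemma, we may use this martingale in the lower bound.

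After the first step, each crossing of $K$ adds $\delta/2$ to $W$, and other steps add nothing. The number $\nu$ of crossings thus has mean $(2+o(1))c/\delta$. After a crossing, the walk reaches distance $(j+1/2)\delta$ from $K$ before crossing back with probability $1/(j+1)$, provided that this point is in $\Omega$. So its farthest distance has conditional mean $(1+o(1))\delta\log T$. The same formula shows that each crossing is the last with probability at least $\delta/(2\beta)$, which gives $\E(\nu-T+1)^+=o(1/\delta)$.

Form a path from the farthest points after the first $\min\{\nu,T-1\}$ crossings, followed by the final price. These points alternate sides of $K$, so $W$ is at least the sum of their distances from $K$, less $\beta$. Its mean is at least $(2-o(1))c\log T$, as required.

\section{Further discussion}\label{sec:disc}
We close with a refinement of the construction and some comments on the model.

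\paragraph{Negative reserves.}
Suppose that a smooth CFMM holds a strictly positive amount of every asset at all prices in the closure of $\Omega$, as constant mean market makers do. Then the contract of theorem~2(a) needs no short positions.

To see this, carry out the construction on a slightly larger open convex set containing that closure, but accept only reports in $\Omega$. Let $U_h$ be the functions~\eqref{eq:U} for $\bar F$. At most one pair in the definition of $G(h,M)$ straddles $h$ and $M$, so~\eqref{eq:key} gives
\[
V\le U_h-G(h)\le V+\gamma,\qquad \gamma=\frac{\sup D}{\lambda(1)}.
\]
We can make $\gamma$ as small as we like by increasing $C$. For $q\in\Omega$, the affine function $\Tan_qU_h-G(h)$ lies above $V$ and is within $\gamma$ of it at $q$. Evaluating it at distance $\sqrt\gamma$ from $q$ shows that its coefficients are within $O(\sqrt\gamma)$ of those of $\Tan_qV$.

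Up to this uniform error, the contract holds the reserves of the original CFMM, together with $(1-\eta)G(h)$ units of the num\'eraire. For small $\gamma$, all of its holdings are positive.

\paragraph{Limits of the model.}
Our guarantees are lower bounds on the value of the reserves. We do not show how to pay the holder exactly $F$ and return the excess to someone else. The model also treats the traders in a round as a single party and ignores gas costs and external price impact. Mechanisms that rely on competition between bidders, or that recover earnings only in expectation, as in~\cite{diamond}, are not constrained by theorems~2 and~3.

\section{Conclusion}
We have shown that, for a contract that relies only on the absence of arbitrage at times it cannot identify, the cost of superreplicating a payoff is the model-free price of its monotonic envelope. For a smooth CFMM, the fraction of arbitrageur earnings that can be kept on every path is then set by the law of the iterated logarithm. Two questions remain open. One is whether a simple fee rule with little state attains the same rate. The other is the exact fraction for small $T$ and $k$, where the lower-order terms matter.

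\appendix
\section{The martingale inequality}\label{app}
We prove~\eqref{eq:key}. Fix $0<\eta\le1/2$ and set $\rho=1+\eta$. The constants $C$ below depend only on $\eta$, $V$, and $\Omega$, and may change from line to line. A \emph{$t$-family} is a collection of at most $t$ closed intervals of positive length with disjoint interiors. For a Brownian motion $B$, we write $B(I)$ for its increment over $I$.

\paragraph{Unit interval.}
We first find an integrable $\Xi_1\ge0$, depending only on the increments of $B$ in $[0,1]$, such that
\begin{equation}\label{eq:unit}
\sum_IB(I)^2\le2\rho^3L(t)+\Xi_1
\end{equation}
for every $t$ and every $t$-family in $[0,1]$.

For $j\ge0$, let $\ell_j=\rho^{-j}$ and $\kappa_j=2\rho^2\log(j+1)$. The \emph{windows} of level $j$ are the intervals
\[
[i\eta\ell_j,\ i\eta\ell_j+\rho\ell_j]\cap[0,1],\qquad i=0,\dots,\lfloor1/(\eta\ell_j)\rfloor.
\]
There are at most $2/(\eta\ell_j)$ of them. Say that $I=[u,v]$ has level $j=j(I)$ if $\ell_j/\rho<v-u\le\ell_j$. It then lies in the window with $i=\lfloor u/(\eta\ell_j)\rfloor$. Two intervals of the same level in a family receive different windows, since their left endpoints differ by more than $\ell_j/\rho\ge\eta\ell_j$.

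Let $Y$ be the squared range of $B$ on a window of level $j$. The range is the larger of the maximum rise and the maximum fall. By L\'evy's identity~\cite[Ch.~VI]{ry}, each of these is distributed as the maximum of $|B|$ over an initial interval of the same length. The reflection principle gives $\Prob(Y>y)\le4e^{-y/(2\rho\ell_j)}$, and so
\[
\E(Y-\kappa_j\ell_j)^+\le8\rho\ell_j(j+1)^{-\rho}.
\]
The sum $\Xi_0$ of these excesses over all windows of all levels has mean at most $(16\rho/\eta)\sum_j(j+1)^{-\rho}<\infty$. Every family satisfies
\[
\sum_IB(I)^2\le\sum_I\kappa_{j(I)}\ell_{j(I)}+\Xi_0.
\]

If $\ell_j\ge t^{-2}$, then $\log(j+1)\le L(t)+C$. Since $\ell_{j(I)}\le\rho|I|$, the intervals at these levels contribute at most $2\rho^3(L(t)+C)$. If $\ell_j<t^{-2}$, then $\kappa_j\ell_j\le C\ell_j^{1/2}\le C/t$, so the remaining intervals contribute at most $C$. This proves~\eqref{eq:unit} with $\Xi_1=\Xi_0+C$.

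\paragraph{Stopping times.}
Next, let $\tau$ be an integrable stopping time in a filtration for which $B$ is a Brownian motion. We find $\Xi_2\ge0$, with $\E\Xi_2\le C\,\E\tau$, such that
\begin{equation}\label{eq:stop}
\sum_IB(I)^2\le2\rho^4\tau L(t)+\Xi_2
\end{equation}
for every $t$ and every $t$-family in $[0,\tau]$.

For $j\in\mathbf Z$, let $J_j=[\rho^j,\rho^{j+1}]$, and call $j$ \emph{active} if $\rho^j\le\tau$. This event is independent of the increments of $B$ on $J_j$. The active intervals $J_j$ have total length at most $\rho\tau$.

Apply~\eqref{eq:unit}, rescaled, on each active $J_j$. The members of the family that lie in a single $J_j$ contribute at most
\[
2\rho^4\tau L(t)+\sum_{j\text{ active}}|J_j|\,\Xi_{1,j},
\]
where $\Xi_{1,j}$ is the corresponding copy of $\Xi_1$. By independence, the last sum has mean at most $C\,\E\tau$.

Every other member has its right endpoint in $(\rho^j,\rho^{j+1}]$ for an active $j$, and contains $\rho^j$ in its interior. There is at most one such member for each $j$. Let $r_j$ be the range of $B$ on $J_j$, and set
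\[
\Theta=\sum_{j\text{ active}}\rho^{-j}r_j^4.
\]
Independence and scaling give $\E\Theta\le C\,\E\tau$. For active $i$ we have $r_i\le(\rho^i\Theta)^{1/4}$. The member associated with $j$ therefore satisfies
\[
|B(I)|\le\sum_{i\le j}r_i\le C(\rho^j\Theta)^{1/4}.
\]
Squaring and summing over active $j$ gives at most $C\sqrt{\tau\Theta}\le C(\tau+\Theta)$. This proves~\eqref{eq:stop}.

\paragraph{General martingales.}
Let $M$ be a martingale in $\Omega$. We may realize it on a Brownian space, generating $M_i$ from $M_0,\dots,M_{i-1}$ and the Brownian increment over $[i-1,i]$. Then $Z_u=\E[M_m\mid\mathcal F_u]$ is a continuous martingale in a compact subset of $\Omega$, with $Z_i=M_i$ at integer times. By It\^o's formula,
\[
A=\int_0^m\operatorname{tr}\big(\Gamma(Z_u)\,d\langle Z\rangle_u\big)\quad\text{satisfies}\quad\E A=V(M_0)-\E V(M_m).
\]

Choose $\delta>0$ such that $\Gamma(y)\le\rho\Gamma(x)$, in the semidefinite order, for all $x,y\in\Omega$ with $|x-y|\le\delta$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $|Z-Z_{\sigma_j}|=\delta$, capped at $m$. Martingale increments are orthogonal and $\Gamma$ is bounded below, so the expected number of $j\ge1$ with $\sigma_j<m$ is at most
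\[
\delta^{-2}\,\E|Z_m-Z_0|^2\le C\,\E A.
\]
Each such time is interior to at most one member of a family, and $D$ is bounded. The contribution of these members is thus bounded, for all families at once, by a variable of mean at most $C\,\E A$.

Every other member $[u,v]$ lies in one piece $[\sigma_j,\sigma_{j+1}]$, where Taylor's theorem gives
\[
D(Z_u,Z_v)\le\rho\,\big|\Gamma(Z_{\sigma_j})^{1/2}(Z_v-Z_u)\big|^2.
\]
On this piece, each coordinate of $\Gamma(Z_{\sigma_j})^{1/2}(Z-Z_{\sigma_j})$ is a bounded continuous martingale. By the Dambis--Dubins--Schwarz theorem~\cite[Ch.~V]{ry}, it is a time change of a Brownian motion, on a possibly enlarged space, run until a stopping time equal to its total quadratic variation. Over all coordinates and pieces, these stopping times sum to at most $\rho A$.

Applying~\eqref{eq:stop} to each coordinate and piece, we find that every $t$-family in $[0,m]$ satisfies
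\[
\sum_{[u,v]}D(Z_u,Z_v)\le2\rho^6AL(t)+\Xi,\qquad\E\Xi\le C_0\,\E A.
\]
Here $\Xi\ge0$ does not depend on the family or on $t$, and the constant $C_0>0$ does not depend on $M$.

Finally, choose $\eta$ so that $2\rho^7\le2+\eps$, and take the constant in $\lambda$ to be at least $\rho C_0/\eta$. Dividing by $\lambda(t)$ and taking the supremum gives
\[
G(M)\le\frac1\rho\left(A+\frac{\eta\,\Xi}{C_0}\right).
\]
The right side has mean at most $\E A$, which is~\eqref{eq:key}.

\end{document}
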